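# Exact Minimax Risk under Gross Non-negative Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Calcium imaging data are corrupted both by normal noise and by non-negative sources of arbitrary size. Inan, Erdogdu and Schnitzer modeled this by errors that are standard normal with probability $1-\epsilon$ and otherwise lie above a threshold $\alpha\ge0$. They proved that the one-sided Huber estimator of location has minimax asymptotic variance among monotone M-estimators when $\alpha$ equals one particular value $\kappa(\epsilon)$. In this work, we determine the asymptotic minimax risk over all estimators, for every fixed, known $\alpha\ge0$ and $\epsilon\in(0,1)$. For location under truncated squared error, the constant is the inverse of a censored Fisher information, or of a truncated one if $\epsilon$ is only an upper bound on the level. We also find the exact constants for prediction in fixed-design regression, including when gross values are adversarial and the level varies between observations. Given a fixed, known bound on the signal, we need only a vanishing average leverage, which for balanced designs means $p/n\to0$. For a known level, the signal bound can be dropped if the loss is truncated and the largest leverage is $o(1/\log n)$. One convex program followed by a bounded number of fixed-point steps comes asymptotically within any prescribed factor $1+\delta$ of these risks.

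## 1 Introduction

Extracting neural activity from a calcium movie requires regressing each frame on the images of many cells. Besides photon noise, the residuals contain light from neuropil and from undetected cells. This light may be very bright, but it is never negative. Inan, Erdogdu and Schnitzer [1] captured this with a normal law contaminated only on a half-line $[\alpha,\infty)$. Following Huber [2], they derived a one-sided Huber loss, which now underlies large-scale cell extraction software [3]. Their optimality result, Proposition 2.1 of [1], compares monotone M-estimators of location. It requires a known contamination level $\epsilon$, and it ties $\alpha$ to the tuning constant $\kappa(\epsilon)$ of the loss.

Several other forms of asymmetric contamination have been studied. The closest is due to Collins [4] and Collins, Sheahan and Zheng [5]. They leave the error law arbitrary outside an interval and optimize M-estimators in fixed dimension. Li and Zamar [6] find minimax M-estimators of slopes, treating the intercept as a nuisance. Recent results over all estimators give minimax rates in larger models, such as contamination that stochastically dominates the normal law [7] or unrestricted contamination of responses [8]. In those two models the parametric rate is unattainable at a fixed $\epsilon$.

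In this work, we solve the model of [1] for all $\alpha$ and $\epsilon$, over all estimators. At $\alpha=\kappa$ we recover the constant of [1]. Below $\kappa$, where the one-sided Huber estimator can be inconsistent, the parametric rate survives. Above $\kappa$, the optimal constant is strictly smaller than the worst-case variance of every unbiased monotone M-estimator. We also find the exact price of not knowing the level.

The underlying observation is that, of the errors above $\alpha$, only their number can be trusted. If the level is unknown, even their number cannot be trusted. Disregarding values in an unspecified region is the idea of [4, 5], and the resulting scores are the classical ones for censored and truncated samples [9, 10]. Our contribution is to prove that they determine the exact minimax risk, uniformly over the contamination and in regression with growing dimension. In regression with identically distributed errors and $\alpha<\kappa$, the optimal procedure combines two different scores.

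## 2 Minimax Estimation under Non-negative Contamination

We first treat location and then state our main result, which concerns regression. Throughout, $\alpha\ge0$ and $\epsilon\in(0,1)$ are fixed and known, and $w=1-\epsilon$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.1 Noise Model & Risk

We observe $y_i=\beta^*+\sigma_i$, $i=1,\dots,n$, where the $\sigma_i$ are i.i.d. with a law in one of the classes

$$
\mathcal F_{\alpha,\epsilon}=\{(1-\epsilon)\Phi+\epsilon H:\ H([\alpha,\infty))=1\},\qquad
\mathcal F_{\alpha,\le\epsilon}=\bigcup_{0\le\epsilon'\le\epsilon}\mathcal F_{\alpha,\epsilon'} .
$$

Taking $\alpha=0$ assumes nothing about the gross errors except their sign. For a class $\mathcal F$, let

$$
R_n(\mathcal F)=\inf_{\hat\beta}\ \sup_{\beta^*\in\mathbb R,\ F\in\mathcal F}\ \mathbb E\min\{(\hat\beta-\beta^*)^2,1\},
$$

where the infimum is over all estimators. Without the truncation the risk is infinite, as explained in Section 2.3.

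The one-sided Huber score of [1] is $\psi_0(x)=\min(x,\kappa)$, where $\kappa>0$ solves $\Phi(\kappa)+\phi(\kappa)/\kappa=1/w$. It is shown there that its asymptotic variance $1/(w\Phi(\kappa))$ is minimax on $\mathcal F_{\kappa,\epsilon}$ among non-decreasing scores.

### 2.2 Censored and Truncated Scores and the Minimax Constants

**Definition 1** (*Censored and truncated scores*). *Let $c_\alpha=w\phi(\alpha)/(1-w\Phi(\alpha))$, and set*

$$
\psi^{\rm c}(x)=\begin{cases}x,&x<\alpha\\ c_\alpha,&x\ge\alpha,\end{cases}
\qquad
\psi^{\rm t}(x)=\begin{cases}x+\phi(\alpha)/\Phi(\alpha),&x<\alpha\\ 0,&x\ge\alpha.\end{cases}
$$

*Under every $F\in\mathcal F_{\alpha,\epsilon}$ both have mean zero, and their second moments are, respectively,*

$$
I(\alpha,\epsilon)=w\big(\Phi(\alpha)-\alpha\phi(\alpha)\big)+\frac{w^2\phi(\alpha)^2}{1-w\Phi(\alpha)},\qquad
J(\alpha,\epsilon)=w\Big(\Phi(\alpha)-\alpha\phi(\alpha)-\frac{\phi(\alpha)^2}{\Phi(\alpha)}\Big).
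$$

We abbreviate these to $I$ and $J$.

**Proposition 2.1.** *For every $\alpha\ge0$ and $\epsilon\in(0,1)$,*

$$
\lim_{n\to\infty}nR_n(\mathcal F_{\alpha,\epsilon})=\frac1I,\qquad
\lim_{n\to\infty}nR_n(\mathcal F_{\alpha,\le\epsilon})=\frac1J .
$$

All proofs are in the supplementary material. To compare with [1], call a score $\psi$ *unbiased* on a class if $\mathbb E_F\psi=0$ for all its members, and write $V(\psi,F)=\mathbb E_F\psi^2/(\mathbb E_F\psi')^2$. We exclude scores that vanish almost everywhere.

**Proposition 2.2.**

1. *$I(\alpha,\epsilon)$ increases strictly with $\alpha$ to the limit $w$, and $I(\kappa,\epsilon)=w\Phi(\kappa)$.*
2. *If $\alpha<\kappa$, the estimator defined by $\psi_0$ is inconsistent at some $F\in\mathcal F_{\alpha,\epsilon}$.*
3. *If $\alpha>\kappa$, every non-decreasing score unbiased on $\mathcal F_{\alpha,\epsilon}$ has $\sup_FV(\psi,F)\ge1/I(\kappa,\epsilon)>1/I(\alpha,\epsilon)$.*
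4. *No non-decreasing score is unbiased on $\mathcal F_{\alpha,\le\epsilon}$.*

The case solved in [1] is the only one in which $\psi^{\rm c}$ is continuous. It jumps upward when $\alpha<\kappa$ and downward when $\alpha>\kappa$. For $\epsilon=0.1$ the constants are as follows.

| | $\alpha=0$ | $\alpha=\kappa\approx0.90$ | $\alpha=2$ | $\alpha\to\infty$ |
|---|---|---|---|---|
| One-sided Huber, known level | inconsistent | 1.36 | 1.36 | 1.36 |
| Minimax, known level | 1.46 | 1.36 | 1.25 | 1.11 |
| Minimax, level at most 0.1 | 6.12 | 2.27 | 1.28 | 1.11 |

### 2.3 Regression with Growing Dimension

Now let $y=\mu+\sigma\in\mathbb R^n$, $n\ge3$, where $\mu=X\beta^*$ and $X$ is a fixed $n\times p$ matrix of rank $p$. Let $\mathcal V$ be its column space and $P$ the orthogonal projection onto $\mathcal V$. Put

$$
h_i=P_{ii},\qquad h=\max_ih_i,\qquad \bar h=\frac1p\sum_ih_i^2,\qquad \lambda=\frac{\|P\mathbf 1\|^2}{n}\in[0,1].
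$$

Since $\sum_i h_i=p$, the number $\bar h$ is a weighted average of the leverages, and $p/n\le\bar h\le h$.

Let $Z_i\sim\mathcal N(0,1)$ and $b_i\sim\text{Bernoulli}(w_i)$ be mutually independent. We assume that $\sigma_i=Z_i$ when $b_i=1$, and that $\sigma_i\ge\alpha$ when $b_i=0$. There are three nested models.

- **(C) Common law.** $w_i=w$, and the gross values are i.i.d. from an unknown $H$, independently of $(b,Z)$.
- **(A) Adversarial values.** $w_i=w$, and the gross values may depend arbitrarily on $X$, $\mu$, $b$ and $Z$.
- **(U) Unknown levels.** As in (A), with unknown deterministic $w_i\in[w,1]$.

With $I_*=I(\max(\alpha,\kappa),\epsilon)$, define

$$
R=\frac{p-1}{I_*}+\frac1{(1-\lambda)I_*+\lambda I}\ \text{ in (C)},\qquad
R=\frac pI\ \text{ in (A)},\qquad R=\frac pJ\ \text{ in (U)}.
$$

We write $\|u\|_\wedge^2=\sum_i\min(u_i^2,1)$. Note that $\|\cdot\|_\wedge$ satisfies the triangle inequality. Suprema below are also taken over all noise allowed by the model.

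**Proposition 2.3** (*Main result*).

*(a) Fix $B\in(0,\infty)$. In each of (C), (A) and (U), along every sequence of designs with $\bar h\to0$,*

$$
\inf_{\hat\mu}\ \sup_{\mu\in\mathcal V,\ \|\mu\|_\infty\le B}\mathbb E\|\hat\mu-\mu\|^2=(1+o(1))\,R .
$$

*(b) In (C) and (A), along every sequence of designs with $h\log n\to0$,*

$$
\inf_{\hat\mu}\ \sup_{\mu\in\mathcal V}\ \mathbb E\|\hat\mu-\mu\|_\wedge^2=(1+o(1))\,R .
$$

When $h=O(p/n)$, part (a) covers the whole range $p=o(n)$. For $\alpha\ge\kappa$, adversarial gross values cost nothing to first order. For $\alpha<\kappa$, the risks in (C) and (A) generally differ: a common law reduces the information below $I(\kappa,\epsilon)$ only in the direction $P\mathbf 1$, while an adversary does so in every direction. This quantifies the known insensitivity of slopes to asymmetry [6].

Either a bound on $\mu$ or a modified loss is necessary. Given $\mu\in\mathcal V$, let $y^\circ_i=\alpha+|\mu_i|$. Under either of the signals $0$ and $\mu$, some $H$ with at most $n$ atoms produces $y=y^\circ$ with probability at least $(\epsilon/n)^n$. Letting $\|\mu\|\to\infty$ shows that the unrestricted minimax squared error is infinite.

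## 3 A Fixed-point Estimator for the Minimax Risk

By Proposition 2.2, monotone scores do not suffice in general. We therefore use a convex program only for initialization, in the tradition of one-step estimation [11]. We then iterate with smooth, possibly non-monotone scores, applied coordinatewise. Let $\Pi=\mathbf 1\mathbf 1^T/n$ and $\Pi^\perp=\mathrm{Id}-\Pi$.

---
**Algorithm 1** Two-score fixed-point estimator

1. Compute the initial estimate $\nu^0\in\mathcal V$ from (1) in case (a), or from (2) in case (b).
2. **for** $t=0,\dots,N-1$: $\quad\nu^{t+1}=\nu^t+P\big[\Pi^\perp\psi_1(y-\nu^t)+\Pi\,\psi_2(y-\nu^t)\big]$.
3. **return** $\hat\mu=\nu^N$.

---

With $\psi_1=\psi_2=\psi_0$, step 2 is the solver of [1]. We take both scores to be a smoothed $\psi^{\rm t}$ in (U), and a smoothed $\psi^{\rm c}$ in (A) and (C). The one exception is (C) with $\alpha<\kappa$, where $\psi_1$ is a smoothed $\psi_0$.

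In case (a), fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-B-1]$ and to $0$ on $[-B,\infty)$. Set

$$
\nu^0\in\operatorname*{argmin}_{\nu\in\mathcal V}\sum_i\Big\{\tfrac12g(y_i)(y_i-\nu_i)^2+g'(y_i)\nu_i+\tfrac12(|\nu_i|-B-1)_+^2\Big\}.\tag{1}
$$

This is a penalized form of weighted score matching [12], using only observations too low to be contaminated.

In case (b), fix a smooth convex $\rho$ with $\rho''=1$ on $[-7,-1]$ and $\rho''=0$ outside $[-8,0]$. Choose its linear part so that $w\,\mathbb E\rho'(Z_1)+\epsilon\rho'(0)=0$, and set

$$
\nu^0\in\operatorname*{argmin}_{\nu\in\mathcal V}\sum_i\rho(y_i-\nu_i).\tag{2}
$$

Both objectives are convex and coercive. Ties are broken by least norm.

**Proposition 3.1.** *Fix $\delta>0$ and one of the settings of Proposition 2.3. There are scores $\psi_1,\psi_2$ and constants $N,C$, depending only on the setting, on $\alpha,\epsilon,\delta$, and in case (a) on $B$, such that for every design and every admissible signal and noise,*

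$$
\begin{aligned}
\text{(a)}\quad&\mathbb E\|\hat\mu-\mu\|^2\le(1+\delta+C\bar h^{1/3})\,R,\\
\text{(b)}\quad&\mathbb E\|\hat\mu-\mu\|_\wedge^2\le(1+\delta+C\sqrt{h\log n})\,R\qquad\text{if }h\log n\le1/C .
\end{aligned}
$$

*In (U), $R$ may be replaced by $\operatorname{tr}[X(X^TWX)^{-1}X^T]/J(\alpha,0)\le R$, where $W=\operatorname{diag}(w_i)$.*

The last statement shows that the estimator benefits from lightly contaminated regions without knowing where they are. We have not optimized the constants, and in case (a) they grow quickly with $B$.

## 4 Conclusion

We determined the first-order minimax risk under normal noise with gross non-negative contamination, for all thresholds and levels and over all estimators. The results extend to regression under leverage conditions that allow nearly as many parameters as observations. The variance of the one-sided Huber estimator is the optimal constant exactly when $\alpha=\kappa$. We assumed throughout that the noise scale and a valid threshold $\alpha$ are known. Regression with both unknown levels and unbounded signals is not covered.

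# Supplementary Material

Appendix A uses Appendices C and D, which in turn use only Appendix B.

## A Proof of Proposition 2.1

Take $X=\mathbf 1$. Then $p=\lambda=1$, $h=\bar h=1/n$, and $\|\hat\mu-\mu\|_\wedge^2=n\min\{(\hat\beta-\beta^*)^2,1\}$.

The lower bound of Appendix C is proved for this loss. For this design, the laws constructed there for (C) and (U) have i.i.d. errors in $\mathcal F_{\alpha,\epsilon}$ and $\mathcal F_{\alpha,\le\epsilon}$, respectively. This gives both lower bounds. Proposition 3.1(b) gives the upper bound for $\mathcal F_{\alpha,\epsilon}$.

For $\mathcal F_{\alpha,\le\epsilon}$, choose $B>0$ with $\Phi(-B)<w/2<w\Phi(B)$. Every law in the class satisfies $F(-B)\le\Phi(-B)$ and $F(B)\ge w\Phi(B)$. Let $q$ be the empirical $w/2$-quantile of the first $m=\lceil\sqrt n\rceil$ observations. By Hoeffding's inequality, $\mathbb P(|q-\beta^*|>B)\le2e^{-cm}$, with $c>0$ independent of $F$ and $\beta^*$. Conditionally on $q$, apply Proposition 3.1(a) for (U) to $(y_i-q)_{i>m}$, and add $q$ back. The risk is at most

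$$
\frac{1+\delta+o(1)}{(n-m)J}+2e^{-cm}.
$$

Multiply by $n$, and let $n\to\infty$ and then $\delta\to0$. ∎

## B Proof of Proposition 2.2

**1.** The function $\Phi(a)+\phi(a)/a$ has derivative $-\phi(a)/a^2<0$ for $a>0$. Hence $c_\alpha\le\alpha$ if and only if $\alpha\ge\kappa$, with equality only at $\kappa$. Differentiation gives

$$
\partial_\alpha I=w\phi(\alpha)(\alpha-c_\alpha)^2,
$$

so $I$ is strictly increasing. Its limit is $w$, and $c_\kappa=\kappa$ gives $I(\kappa,\epsilon)=w\Phi(\kappa)$. In particular, $0<J\le I\le I_*\le1$.

**2.** For $H=\delta_\alpha$ we have $\mathbb E_F\psi_0=\epsilon(\alpha-\kappa)<0$. By continuity, $\mathbb E_F\psi_0(\sigma_1+t)<0$ for some $t>0$. By monotonicity and the law of large numbers, the estimator is eventually below $\beta^*-t$.

**3.** Varying $H$ over point masses shows that $\psi$ equals a constant $\psi_\infty$ on $[\alpha,\infty)$. Take $H=\delta_{\alpha+1}$, and assume $\mathbb E_F\psi^2<\infty$, since otherwise there is nothing to prove. For standard normal $Z$, integration by parts gives $\mathbb E_F\psi'=w\mathbb E[Z\psi(Z)]>0$, with $\psi'$ read as a measure if necessary. The equation for $\kappa$ says that $w\mathbb E(Z-\kappa)_+=\epsilon\kappa$. Therefore

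$$
\mathbb E_F[\psi\psi_0]-\mathbb E_F\psi'=w\,\mathbb E\big[(Z-\kappa)_+(\psi_\infty-\psi(Z))\big]\ge0 .
$$

Cauchy–Schwarz yields $V(\psi,F)\ge1/\mathbb E_F\psi_0^2=1/I(\kappa,\epsilon)$.

**4.** Level zero forces $\mathbb E\psi(Z)=0$. Level $\epsilon$ then forces $\psi=0$ on $[\alpha,\infty)$. Thus $\psi\le0$, and so $\psi=0$ almost everywhere. ∎

## C Proof of Proposition 2.3

The upper bounds follow from Proposition 3.1 because $\delta$ is arbitrary. We prove a single lower bound, for the loss $\|\cdot\|_\wedge^2$ on a small cube $\|\mu\|_\infty\le\eta$. It covers both (a) and (b).

Gradients, inverses and traces are taken on $\mathcal V$. Define

$$
\mathcal I=P(I_*\Pi^\perp+I\Pi)P\ \text{ in (C)},\qquad \mathcal I=IP\ \text{ in (A)},\qquad\mathcal I=JP\ \text{ in (U)}.\tag{3}
$$

The matrix $P\Pi P$ has rank at most one and trace $\lambda$. Hence $\operatorname{tr}\mathcal I^{-1}=R\ge p$ and $\|\mathcal I^{-1}\|\le1/J$. We will also use that, for i.i.d. pairs $(\xi_i,\xi_i')$,

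$$
\operatorname{Cov}(\Pi^\perp\xi+\Pi\xi')=\operatorname{Var}(\xi_1)\Pi^\perp+\operatorname{Var}(\xi_1')\Pi .\tag{4}
$$

### C.1 Nearly least favorable families

**Lemma C.1.** *Fix $\delta>0$. For all sufficiently small $\eta>0$, independently of the design, the model contains positive densities $Q_\mu(y)$, indexed by $\mu\in\mathcal V$ with $\|\mu\|_\infty\le\eta$ and Lipschitz in $\mu$, whose score $\nabla_\mu\log Q_\mu$ has mean zero and covariance at most $(1+\delta)\mathcal I$.*

*Proof for (A) and (U).* Put $a=\alpha+\eta$. Draw the $y_i$ independently from $f_{\mu_i}$, where for $|t|\le\eta$

$$
f_t(y)=\begin{cases}w(t)\phi(y-t),&y<a,\\[2pt]
\dfrac{1-w(t)\Phi(a-t)}{1-\Phi(\alpha)}\,\phi(y-\eta),&y\ge a.\end{cases}
$$

In (A) take $w(t)=w$. In (U) take $w(t)=w\Phi(a+\eta)/\Phi(a-t)$, which lies in $[w,1]$ for small $\eta$. Each $f_t$ integrates to one.

As $\eta\to0$, uniformly in $t$, we have $w(t)\to w$, while the fraction tends to $w+\epsilon/(1-\Phi(\alpha))>w$. Also $\phi(y-\eta)\ge\phi(y-t)$ for $y\ge a$. So for small $\eta$, the function $f_t-w(t)\phi(\cdot-t)$ is non-negative, has mass $1-w(t)$, and is supported in $[a,\infty)\subset[t+\alpha,\infty)$. The family therefore belongs to the model.

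In (A), $\partial_t\log f_t(y)$ is the censored score with threshold $a-t$, evaluated at $y-t$. In (U), the mass $w(t)\Phi(a-t)$ is constant, and $\partial_t\log f_t(y)$ is the corresponding truncated score. The Fisher informations are $I(a-t,\epsilon)$ and $w(t)J(a-t,0)$, which tend uniformly to $I$ and $J$. The score of $Q_\mu$ is $P$ applied to the vector of these independent centered scores, and the claim follows.

*Proof for (C).* Now put $a=\max(\alpha,\kappa)$. As in [1, 2], attach an exponential tail:

$$
f^\circ(x)=w\phi(x)\quad(x<a),\qquad f^\circ(x)=w\phi(a)e^{-c_a(x-a)}\quad(x\ge a).
$$

This is a Lipschitz density with location Fisher information $I_*$. Since $c_a\le a$, it dominates $w\phi$, so it lies in $\mathcal F_{\alpha,\epsilon}$. If $\alpha\ge\kappa$, i.i.d. errors with density $f^\circ$ prove the lemma.

Suppose $\alpha<\kappa$. The density $w\phi(x)+\epsilon(x-\alpha)_+^3e^{-(x-\alpha)}/6$ lies in $\mathcal F_{\alpha,\epsilon}$ and has finite Fisher information. Mix a small amount of it into $f^\circ$. By convexity of Fisher information, the result $f\in\mathcal F_{\alpha,\epsilon}$ has information at most $(1+\delta/2)I_*$, and $f>w\phi$ on $(\alpha,\infty)$.

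The function $\psi^{\rm c}+f'/f$ vanishes below $\alpha$ and has mean zero under $f$. Approximate it in $L^2(f)$ by $\ell\in C_c^\infty(\alpha,\infty)$ with $\int\ell f=0$, closely enough that

$$
\int(\ell-f'/f)^2f\le(1+\delta/2)I .
$$

For small $|s|$, the density $f_s=f(1+s\ell)$ is in $\mathcal F_{\alpha,\epsilon}$. Let the errors be i.i.d. $f_s$ with $s=n^{-1}\sum_i\mu_i$. By the chain rule, the score is $P(\Pi^\perp\xi+\Pi\xi')$, where

$$
\xi_i=-\frac{f_s'}{f_s}(\sigma_i),\qquad \xi_i'=\xi_i+\frac{\ell}{1+s\ell}(\sigma_i).
$$

Both variables are centered, and their variances are continuous at $s=0$. Since $|s|\le\eta$, identity (4) completes the proof. ∎

### C.2 A prior with small Fisher information

**Lemma C.2.** *There is a $C^1$ density $\Lambda$ on $\mathcal V$, supported in $\{\|\mu\|_\infty\le\eta\}$, with $\mathbb E\|\nabla\log\Lambda\|^2\le8\pi p\sqrt{\bar h}/\eta^2$.*

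*Proof.* Let $\chi(t)=\cos\big(\frac\pi\eta(|t|-\frac\eta2)_+\big)$ for $|t|\le\eta$, and $\chi(t)=0$ otherwise. Then $\chi^2$ is even and log-concave, with a Lipschitz derivative. For $v>0$ set

$$
\Lambda(\mu)\propto e^{-\|\mu\|^2/(2v)}\prod_i\chi(\mu_i)^2 .
$$

The gradient of $\Lambda$ is Lipschitz and compactly supported, so the Laplacian of $\Lambda$ integrates to zero. This gives

$$
\mathbb E\|\nabla\log\Lambda\|^2=\frac pv+\sum_ih_i\,\mathbb Eq(\mu_i),\qquad
q(t)=-(\log\chi^2)''(t)=\frac{2\pi^2}{\eta^2}\frac{1\{|t|>\eta/2\}}{\chi(t)^2}.
$$

Fix $i$ with $h_i>0$, and let $\gamma_i$ be the $\mathcal N(0,vh_i)$ density. Condition a $\mathcal N(0,vP)$ vector on its $i$th coordinate. This shows that the marginal of $\mu_i$ under $\Lambda$ is proportional to $\gamma_i\chi^2k_i$, where

$$
k_i(t)=\mathbb E\prod_{j\ne i}\chi(tP_{ij}/h_i+G_j)^2
$$

for a centered Gaussian vector $G$. The function $k_i$ is even. It is also log-concave, because marginals of log-concave functions are log-concave [14]. So $k_i$ is non-increasing in $|t|$, while $q$ is non-decreasing in $|t|$ on $(-\eta,\eta)$. Chebyshev's association inequality gives

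$$
\mathbb Eq(\mu_i)\le\frac{\int q\chi^2\gamma_i}{\int\chi^2\gamma_i}
\le\frac{2\pi^2}{\eta^2}\frac{\int_{\eta/2}^\eta\gamma_i}{\int_0^{\eta/2}\gamma_i}
\le\frac{2\pi^2}{\eta^2}e^{-\eta^2/(8vh_i)}\le\frac{16\pi^2vh_i}{\eta^4}.
$$

The total is at most $p/v+16\pi^2vp\bar h/\eta^4$. Take $v=\eta^2/(4\pi\sqrt{\bar h})$. ∎

### C.3 The lower bound

We use the van Trees argument [13]. Fix $\eta\le1/2$ as in Lemma C.1, with $\eta\le B$ in case (a). Draw $\mu\sim\Lambda$ and $y\sim Q_\mu$. Given any estimator $\hat\mu$, clip its coordinates to $[-\eta,\eta]$. The result $\check\mu$ satisfies $\|\check\mu-\mu\|\le\|\hat\mu-\mu\|_\wedge$.

Let $S=\nabla_\mu\log(\Lambda(\mu)Q_\mu(y))$. Integration by parts in $\mu$ gives $\mathbb E\langle\check\mu-\mu,\mathcal I^{-1}S\rangle=\operatorname{tr}\mathcal I^{-1}=R$. The prior and likelihood scores are orthogonal, so the two lemmas give

$$
\mathbb E\|\mathcal I^{-1}S\|^2\le(1+\delta)R+\frac{8\pi p\sqrt{\bar h}}{J^2\eta^2}.
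$$

By Cauchy–Schwarz and $R\ge p$,

$$
\mathbb E\|\hat\mu-\mu\|_\wedge^2\ge\frac R{1+\delta+8\pi\sqrt{\bar h}/(J\eta)^2}.
$$

Let $\bar h\to0$ and then $\delta\to0$. ∎

## D Proof of Proposition 3.1

We show that the initial error is close to a linear statistic and that each iteration preserves this property. Constants $C$ never depend on the design, on $\mu$, on the $w_i$, or on the gross values.

### D.1 Two lemmas

Let $\Omega_i=(b_i,Z_i)$ in (A) and (U), and $\Omega_i=(b_i,Z_i,\sigma_i)$ in (C). The $\Omega_i$ are independent. If a function is constant on $[\alpha,\infty)$, its value at $\sigma_i$ depends only on $(b_i,Z_i)$, whatever the adversary does.

A *linear statistic* is a sum of at most $C$ terms $M\xi$ of the following form:

- $\xi_i$ is a centered function of $\Omega_i$ with $\mathbb E\xi_i^4\le C$;
- $M=PM'Q'$, where $Q'\in\{P,\Pi\}$ and $M'$ is deterministic with operator norm at most $C$.

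**Lemma D.1.** *Let $u$ be a linear statistic and $Q\in\{P,\Pi\}$. Let $D=\operatorname{diag}(D_i)$, where $D_i$ is a centered function of $\Omega_i$ with $|D_i|\le C$. Then*

$$
\mathbb E\|u\|^2\le Cp,\qquad\sum_i\mathbb Eu_i^4\le Cp\bar h,\qquad\mathbb E\|QDu\|^2\le Cp\bar h .
$$

*Proof.* It suffices to take $u=M\xi$. Since $\sum_jM_{ij}^2\le Ch_i$, independence gives $\mathbb Eu_i^2\le Ch_i$ and $\mathbb Eu_i^4\le Ch_i^2$.

Put $a_i=h_i+1/n$, and let $e_i$ be the coordinate vectors. Then $\|Qe_i\|^2\le a_i$, $|M_{ii}|\le Ca_i$, and $\sum_i a_i^2\le4p\bar h$. Write $QDu=\sum_{i,j}T_{ij}$ with $T_{ij}=D_iM_{ij}\xi_j\,Qe_i$. The diagonal part has mean squared norm at most $C\sum_i a_i^2$. The vectors $T_{ij}+T_{ji}$, $i<j$, are orthogonal in $L^2$, so the remaining part has mean squared norm at most $C\sum_{i,j}a_iM_{ij}^2\le C\sum_i a_i^2$. ∎

The next lemma replaces strong convexity, which the empirical objectives may lack.

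**Lemma D.2.** *Let $g_i\in[0,1]$ be independent with $\mathbb Eg_i\ge c>0$. Let $0<\tau\le1$ and $\omega(t)=\min(t^2,\tau|t|)$. Let $k_0:\mathbb R\to[0,\infty]$ vanish at zero, put $k=\frac c2\omega+k_0$, and suppose that $k^*(x)=\sup_t\{xt-k(t)\}$ is finite. If random vectors $v\in\mathcal V$ and $z\in\mathbb R^n$, with any dependence on the $g_i$, satisfy*

$$
\sum_i\{g_i\omega(v_i)+2k_0(v_i)\}\le\langle z,v\rangle,\tag{5}
$$

*then, for a vector $s$ of independent uniform signs,*

$$
\mathbb E\sum_ik(v_i)\le\sum_i\mathbb Ek^*(2z_i)+2\sum_i\mathbb Ek^*\big(2\tau(Ps)_i\big).
$$

*Moreover, $k^*(x)\le x^2/(2c)$ for $|x|\le c\tau/2$.*

*Proof.* Let $\Delta=\sup_{u\in\mathcal V}\sum_i\{(\mathbb Eg_i-g_i)\omega(u_i)-k(u_i)\}$. The left side of (5) is at least $\sum_i k(v_i)-\Delta$. The right side is at most $\frac12\sum_i\{k(v_i)+k^*(2z_i)\}$. Hence $\sum_i k(v_i)\le\sum_i k^*(2z_i)+2\Delta$.

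We bound $\Delta$ by symmetrization and contraction [15], keeping the offset as in [16]. With independent copies $g_i'$,

$$
\mathbb E\Delta\le\mathbb E\sup_{u\in\mathcal V}\sum_i\{s_i(g_i'-g_i)\omega(u_i)-k(u_i)\}.
$$

For any function $A$ and any $2\tau$-Lipschitz $f$,

$$
\begin{aligned}
\sup_u[A(u)+f(u_i)]+\sup_u[A(u)-f(u_i)]
&\le\sup_{u,u'}\big[A(u)+A(u')+2\tau|u_i-u_i'|\big]\\
&=\sup_u[A(u)+2\tau u_i]+\sup_u[A(u)-2\tau u_i].
\end{aligned}
$$

Apply this to $f=(g_i'-g_i)\omega$, one sign at a time. Since $\langle s,u\rangle=\langle Ps,u\rangle$ on $\mathcal V$,

$$
\mathbb E\Delta\le\mathbb E\sup_{u\in\mathcal V}\sum_i\{2\tau(Ps)_iu_i-k(u_i)\}\le\sum_i\mathbb Ek^*\big(2\tau(Ps)_i\big).
$$

Finally, let $|x|\le c\tau/2$. Then $xt-k(t)\le0$ for $|t|\ge\tau$, and $xt-k(t)\le xt-ct^2/2\le x^2/(2c)$ for $|t|<\tau$. ∎

### D.2 Linearization of the initial estimates

**Lemma D.3.** *We have $\nu^0-\mu=\bar u+v$, where $\bar u$ is a linear statistic. In case (a), $\mathbb E\|v\|^2\le Cp\bar h^{1/3}$. In case (b), $\mathbb E\|v\|_\wedge^2\le Cp\sqrt{h\log n}$ when $h\log n$ is sufficiently small. The constants do not depend on $\delta$.*

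*Proof in case (a).* A contaminated observation satisfies $y_i\ge-B$, so $g$ and $g'$ vanish there. Consequently

$$
g_i:=g(y_i)=b_ig(\mu_i+Z_i),\qquad
\xi_i:=\sigma_ig(y_i)-g'(y_i)=b_i\{Z_ig(\mu_i+Z_i)-g'(\mu_i+Z_i)\}.
$$

Gaussian integration by parts gives $\mathbb E\xi_i=0$. Also $\mathbb E\xi_i^4\le C$ and $\mathbb Eg_i\ge c:=w\Phi(-2B-1)$. Let $G=\operatorname{diag}(g_i)$ and $\bar G=\mathbb EG$. Then

$$
\bar u=X(X^T\bar GX)^{-1}X^T\xi
$$

is a linear statistic, and $P\bar G\bar u=P\xi$.

Let $q(t)=\operatorname{sign}(t)(|t|-B-1)_+$ and $L=4B+4$. For all real $x,t$,

$$
|q(\mu_i+t)|\le t^2,\qquad\{q(x+t)-q(x)\}\,t\ge\tfrac12t^2\,1\{|t|>L\}.
$$

The first-order condition for (1) is $P[G(\nu^0-\mu)+q(\nu^0)-\xi]=0$. Equivalently,

$$
P[Gv+q(\mu+\bar u+v)-q(\mu+\bar u)]=z:=-P[(G-\bar G)\bar u+q(\mu+\bar u)].
$$

Lemma D.1 gives $\mathbb E\|z\|^2\le Cp\bar h$. Taking the inner product with $v$ gives (5) with $k_0(t)=\frac14t^2\,1\{|t|>L\}$.

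Here $k(t)\ge c\tau t^2/(2L)$ for all $t$, so $k^*(x)\le Cx^2/\tau$. Use this when $|x|>c/4$ in the next display, and the last assertion of Lemma D.2 otherwise:

$$
k^*(2\tau x)\le C(\tau^2x^2+\tau x^4).
$$

Since $\mathbb E(Ps)_i^2=h_i$ and $\mathbb E(Ps)_i^4\le3h_i^2$, Lemma D.2 yields

$$
\tau\,\mathbb E\|v\|^2\le Cp\,(\bar h/\tau+\tau^2+\tau\bar h).
$$

Take $\tau=\bar h^{1/3}$.

*Proof in case (b).* Put $\xi_i=\rho'(\sigma_i)$, $A=\mathbb E\rho''(\sigma_i)>0$ and $D_i=\rho''(\sigma_i)-A$. Both $\xi_i$ and $D_i$ are bounded centered functions of $(b_i,Z_i)$. Set $\bar u=P\xi/A$. Taylor's formula gives

$$
\rho'(\sigma-\bar u)=\xi-A\bar u-D\bar u+T,\qquad|T_i|\le C\bar u_i^2 .
$$

The first-order condition $P\rho'(\sigma-\bar u-v)=0$ therefore implies

$$
\sum_i\{\rho'(\sigma_i-\bar u_i)-\rho'(\sigma_i-\bar u_i-v_i)\}v_i=\langle z,v\rangle,\tag{6}
$$

where

$$
z_i=T_i-\frac{h_iD_i\xi_i}A-\frac1A\sum_{j\ne l}P_{ij}P_{jl}D_j\xi_l .
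$$

By Lemma D.1 and its proof, $\mathbb E\|z\|^2\le Cp\bar h$.

Let $\tau=\sqrt{h\log n}\le1$ and $m=\lceil2\log n\rceil$. By Hoeffding's inequality, a linear form in bounded independent centered variables has $L^m$ norm at most $C\sqrt m$ times the Euclidean norm of its coefficients. Thus $\bar u_i$ and $(Ps)_i$ have $L^m$ norm at most $C\tau$, and $\|T_i\|_{L^m}\le C\tau^2$.

For the double sum we decouple, as in [17]. It equals four times the average, over all subsets $S$ of indices, of the same sum restricted to $j\in S$, $l\notin S$. For fixed $S$, apply the linear bound conditionally on $(\xi_l)_{l\notin S}$, then Minkowski's inequality, then the linear bound again. This bounds the $L^m$ norm by $Cm(\sum_{j,l}P_{ij}^2P_{jl}^2)^{1/2}\le Cmh$. Hence $\|z_i\|_{L^m}\le C\tau^2$.

Set $g_i=b_i1\{|Z_i+4|\le1\}$ and $c=\mathbb Eg_i$. By Markov's inequality, with $\gamma=(C\tau)^m$,

$$
\mathbb P(|\bar u_i|>1)\le\gamma,\qquad
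\mathbb E\big[|(Ps)_i|;\,|(Ps)_i|>\tfrac c4\big]\le\gamma,\qquad
\mathbb E\big[|z_i|;\,|z_i|>\tfrac{c\tau}4\big]\le\tau\gamma .
$$

Because $n^2\le e^m$, we have $n^2\gamma\le C\tau$ for small $\tau$.

Consider the event $\mathcal E=\{\|\bar u\|_\infty\le1\}$. On it, $g_i=1$ implies $\sigma_i-\bar u_i\in[-6,-2]$, so (6) gives $\sum_i g_i\omega(v_i)\le\langle z,v\rangle$. Let $v'=\theta v$, where $\theta=\min(1,n/\|v\|_\infty)$ on $\mathcal E$ and $\theta=0$ elsewhere. Since $\omega(\theta t)\le\theta\omega(t)$, the vector $v'$ satisfies (5) with $k_0=0$ on $[-n,n]$ and $k_0=\infty$ outside. For this choice,

$$
k^*(x)\le\frac{x^2}{2c}+n|x|\,1\{|x|>c\tau/2\}.
$$

Lemma D.2 now gives

$$
\mathbb E\sum_i\omega(v_i')\le C(p\bar h+p\tau^2+n^2\tau\gamma)\le Cp\tau^2 .
$$

On $\mathcal E$ we have $\|v\|_\wedge^2\le\tau^{-1}\sum_i\omega(v_i')$. If $\theta=1$, this holds coordinatewise. If $\theta<1$, a single coordinate contributes $n$ to the right side. Therefore $\mathbb E\|v\|_\wedge^2\le Cp\tau+n\mathbb P(\mathcal E^c)\le Cp\tau$. ∎

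### D.3 Choice of the scores

For $j=1,2$ let $G_j=\operatorname{diag}(\psi_j'(\sigma_i))$ and $\bar G_j=\mathbb EG_j$. Define

$$
K=P(\Pi^\perp\bar G_1+\Pi\bar G_2)P,\qquad\zeta=P\{\Pi^\perp\psi_1(\sigma)+\Pi\psi_2(\sigma)\}.
$$

We keep $\mathcal I$ from (3), except that in (U) we now set $\mathcal I=J(\alpha,0)PWP$. In all cases $JP\preceq\mathcal I\preceq P$. It suffices to prove Proposition 3.1 with $\operatorname{tr}\mathcal I^{-1}$ in place of $R$.

**Lemma D.4.** *For each $\gamma\in(0,1/2)$ there are scores, depending only on the model and on $\alpha,\epsilon,\gamma$, with the following properties. Each $\psi_j'$ is in $C_c^\infty(\mathbb R)$, each $\psi_j'(\sigma_i)$ is a function of $\Omega_i$, $\zeta$ is a linear statistic, $K$ is symmetric, and*

$$
(1-\gamma)\mathcal I\preceq K\preceq\tfrac32P,\qquad\operatorname{Cov}\zeta\preceq(1+\gamma)K .
$$

*Proof.* **Model (A), and model (C) with $\alpha\ge\kappa$.** Approximate $\psi^{\rm c}-c_\alpha$ in $L^2(\phi)$ by functions in $C_c^\infty(-\infty,\alpha)$, and add the constant that makes the mean zero under $\mathcal F_{\alpha,\epsilon}$. This gives centered scores $\psi$, constant on $[\alpha,\infty)$, with $\psi(\sigma_i)\to\psi^{\rm c}(\sigma_i)$ in $L^2$. Integration by parts gives

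$$
\mathbb E\psi'(\sigma_i)=w\psi(\alpha)\phi(\alpha)+w\int_{-\infty}^\alpha x\psi(x)\phi(x)\,dx=\mathbb E[\psi(\sigma_i)\psi^{\rm c}(\sigma_i)].
$$

So $\mathbb E\psi'$ and $\mathbb E\psi^2$ both tend to $I$. With $\psi_1=\psi_2=\psi$ we have $K=(\mathbb E\psi')P$ and $\operatorname{Cov}\zeta=(\mathbb E\psi^2)P$.

**Model (U).** Approximate $\psi^{\rm t}$ in $L^2(\phi)$ by $\psi\in C_c^\infty(-\infty,\alpha)$ with $\int\psi\phi=0$. Then $\int\psi'\phi=\int\psi\psi^{\rm t}\phi$ and $\int\psi^2\phi$ both tend to $J(\alpha,0)$. With $\psi_1=\psi_2=\psi$, the matrices $K$ and $\operatorname{Cov}\zeta$ are these two numbers times $PWP$.

**Model (C) with $\alpha<\kappa$.** Choose $\psi_2$ as in (A). Choose $\psi_1$ with $\psi_1(0)=0$, $\psi_1'\in C_c^\infty(-\infty,\kappa)$, $0\le\psi_1'\le1$, and $w\int\psi_1'\phi$ close to $w\Phi(\kappa)=I_*$. Then $|\psi_1|\le|\psi_0|$, and $|\psi_0|\le\kappa$ on $[0,\infty)$. For every $F\in\mathcal F_{\alpha,\epsilon}$ it follows that

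$$
\operatorname{Var}_F\psi_1\le w\int\psi_0^2\phi+\epsilon\kappa^2=I_*,\qquad
w\int\psi_1'\phi\le\mathbb E_F\psi_1'\le1 .
$$

The mean of $\psi_1(\sigma)$ is a multiple of $\mathbf 1$, which $\Pi^\perp$ removes, so $\zeta$ is a linear statistic. Finally, $K=P\{(\mathbb E\psi_1')\Pi^\perp+(\mathbb E\psi_2')\Pi\}P$, and (4) gives $\operatorname{Cov}\zeta$.

In each case, a sufficiently close approximation gives the stated inequalities. ∎

### D.4 Analysis of the iteration

Let $u^t=\nu^t-\mu$. Starting from $\bar u^0=\bar u$ of Lemma D.3, define

$$
\bar u^{t+1}=(P-K)\bar u^t+\zeta,\qquad v^t=u^t-\bar u^t .
$$

By Lemma D.4, $\|P-K\|\le\theta:=1-J/2$, and

$$
\mathbb E\|K^{-1}\zeta\|^2\le(1+\gamma)\operatorname{tr}K^{-1}\le\frac{1+\gamma}{1-\gamma}\operatorname{tr}\mathcal I^{-1}.
$$

Solving the recursion gives $\bar u^N=(P-K)^N\bar u^0+\{P-(P-K)^N\}K^{-1}\zeta$. Hence

$$
(\mathbb E\|\bar u^N\|^2)^{1/2}\le C_0\theta^N\sqrt p+(1+\theta^N)\Big(\frac{1+\gamma}{1-\gamma}\operatorname{tr}\mathcal I^{-1}\Big)^{1/2},
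$$

where $C_0$ does not depend on $\gamma$ or $N$. Since $\operatorname{tr}\mathcal I^{-1}\ge p$, we can fix $\gamma$ and $N$ so that

$$
\mathbb E\|\bar u^N\|^2\le(1+\delta/2)\operatorname{tr}\mathcal I^{-1}.\tag{7}
$$

Constants may now depend on these choices. Each $\bar u^t$, $t\le N$, is a linear statistic. Subtracting the two recursions gives $v^{t+1}-v^t=P\Pi^\perp r_1+P\Pi r_2$, where

$$
r_j=\big[\psi_j(\sigma-u^t)-\psi_j(\sigma-\bar u^t)\big]
+\big[\psi_j(\sigma-\bar u^t)-\psi_j(\sigma)+G_j\bar u^t\big]-(G_j-\bar G_j)\bar u^t .
$$

The first bracket has Euclidean norm at most $C\|v^t\|_\wedge$, because $\psi_j$ is bounded and Lipschitz. The second has coordinates of size at most $C(\bar u_i^t)^2$. Both bounds hold for every realization of the gross values. Lemma D.1 controls the second bracket, and also the images of the last term under $P$ and $\Pi$. Since $P\Pi^\perp=P-P\Pi$, we obtain

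$$
\mathbb E\|v^{t+1}-v^t\|^2\le C\,\mathbb E\|v^t\|_\wedge^2+Cp\bar h .
$$

By Lemma D.3 and induction over the $N$ steps, $\mathbb E\|v^N\|^2\le Cp\bar h^{1/3}$ in case (a), and $\mathbb E\|v^N\|_\wedge^2\le Cp\sqrt{h\log n}$ in case (b).

Finally, $\hat\mu-\mu=\bar u^N+v^N$. Apply the triangle inequality and $(a+b)^2\le(1+\delta')a^2+(1+1/\delta')b^2$, where $(1+\delta')(1+\delta/2)=1+\delta$. Together with (7) and $p\le\operatorname{tr}\mathcal I^{-1}$, this proves the proposition. ∎
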